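\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tw}{\mathtt{w}}
\newcommand{\tU}{\mathtt{U}}
\newcommand{\tT}{\widetilde T}
\newcommand{\dd}{\,\mathrm{d}}
\begin{document}

\title[Welfare-Maximizing Bets under Common Beliefs]
{Welfare-Maximizing Bets under Common Beliefs:\\ A Layer-by-Layer Proof}
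\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bei{\ss}ner, Boonen, and Ghossoub (2026) characterize the allocations that maximize a weighted sum of utilities when one Rank-Dependent Utility (RDU) agent and several Expected-Utility agents share a constant endowment on a nonatomic probability space. This paper gives a short proof of their theorem. Welfare is an integral over the layers of the RDU agent's payoff, and in each layer the planner chooses a single probability. A supporting line identifies the best probability and shows that it is unique for almost every layer, which yields both directions of the characterization. No comonotonic reduction, quantile optimization, or relaxed problem is needed. The proof assumes a continuous weighting function, differentiable, increasing, and strictly concave utilities on the real line, and welfare weights for which the sharing rule is defined. It covers the space of bounded payoffs, and every smaller payoff space in which an allocation of the stated form is feasible.
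\end{abstract}

\thanks{\textit{Key Words and Phrases:} Risk Sharing, Betting, Rank-Dependent Utility, Choquet Integral, Convex Envelope.}
\thanks{\textit{JEL Classification:} C02, D61, D81.}

\maketitle

\section{Introduction}

When does a planner want agents who agree on all probabilities to bet against one another? If total wealth is riskless and every agent is a strictly risk-averse Expected-Utility (EU) maximizer, the answer is never \citep[see][]{Billot2000}. Probability weighting changes this answer. \citet{BBG24} show this for two agents with the Rank-Dependent Utility (RDU) preferences of \citet{Quiggin1982}, and \citet{BBG26} show it for one RDU agent who trades with $n-1$ EU agents. The main result of the latter paper, its Theorem~3.7, says that an allocation maximizes a weighted sum of utilities exactly when the RDU agent receives
\[
X_1=m_\lambda^{-1}\big(\delta'(\tU)\big)
\]
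and the EU agents divide the rest by the rule of \citet{Borch1962}. Here $\tU$ is a uniform random variable, $m_\lambda$ is a ratio of marginal utilities, and $\delta$ is the convex envelope of the conjugate $\tT$ of the weighting function $T$.

The proof of \citet{BBG26} first aggregates the EU agents, by passing to comonotonic allocations and then to their quantile functions. It next rewrites the remaining problem as an optimization over the quantile function of $X_1$. The pointwise optimizer of that problem need not be monotone, so the problem is relaxed by putting $\delta$ in place of $\tT$. One must then show that the relaxed objective dominates the original one, that the two agree at the relaxed optimizer because $\delta$ is affine wherever it differs from $\tT$, and that the optimal distribution is unique. The quantile representation, the domination, and the uniqueness come from Lemmas A.1, A.5, and A.8 of \citet{BBG24}. This relaxation method is due to \citet{Xu2016}, who used it to simplify the variational argument of \citet{XiaZhou2016}.

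This paper proves the theorem without those steps. The EU agents are aggregated state by state, with a tangent-line inequality. The RDU agent's payoff is then cut into layers, as in the definition of the Choquet integral. The layer at wealth level $x$ is a binary bet. If it pays her with probability $q$, its contribution to welfare is proportional to
\begin{equation}\label{eq:bet}
T(q)-m_\lambda(x)\,q.
\end{equation}
A supporting line shows that, for all but countably many $x$, the only maximizer is $q=\p(\delta'(\tU)>m_\lambda(x))$. These are the tail probabilities of $m_\lambda^{-1}(\delta'(\tU))$. That payoff is therefore best in almost every layer at once, and any other distribution does strictly worse.

We assume that $T$ is continuous and nondecreasing, and that the utilities are differentiable, increasing, and strictly concave on $\R$. This is less than \citet{BBG26} require. As in their statement, the welfare weights must be such that the Borch rule is defined. Theorem~\ref{th:main} treats the space of all bounded payoffs, without Inada conditions and without assuming that an optimum exists. Corollary~\ref{cor:sub} treats smaller payoff spaces. There the ``only if'' part needs some allocation of the stated form to be feasible, a condition that is implicit in the original proof and cannot be dropped. Beyond elementary analysis, we quote one fact: on a nonatomic space, a random variable is its quantile function evaluated at some uniform variable.

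The tools have a long history. Optimizing one level at a time is the approach to nonlinear pricing of \citet{GLS1984} and \citet{Wilson1993}. \citet{NS2007} use it to solve screening problems with bunching, and their work is the closest methodological precedent for this paper. Layers are also standard in insurance with distortion risk measures \citep[e.g.,][]{Assa2015}, and \citet{XuZhou2013} optimize a distorted payoff over distribution functions. Our supporting-line lemma is a form of the switching relation of isotonic estimation \citep{Groeneboom1985}, and of the inversion rule for subgradients \citep[Theorem~23.5]{Rockafellar1970}.

Most recently, \citet{Augias2026} connects the level-by-level approach with the ironing of \citet{Myerson1981} and \citet{Toikka2011}. He allows much more general objectives, defined on monotone functions with values in a compact interval. To apply his theorem here one would first need the quantile reformulation. Its proof then inverts the monotone function, uses monotone comparative statics, compares the original and the ironed objectives, and establishes a pooling property. In the present economy the Choquet integral is already in inverted form, and Lemma~\ref{lem:line} replaces the other three steps. What we contribute is this direct route to the theorem. The formula belongs to Bei{\ss}ner, Boonen, and Ghossoub, and the individual tools to the authors above.

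Section~\ref{sec:economy} describes the economy, and Section~\ref{sec:main} states three lemmas and the characterization. Section~\ref{sec:unbounded}, which the main proof does not use, extends the argument to unbounded payoffs with finite utilities. Section~\ref{sec:conclusion} offers closing remarks. The proofs are collected in Appendices~\ref{app:main} and~\ref{app:unbounded}.

\section{The Economy}\label{sec:economy}

\subsection{Preferences}
There are $n\ge2$ agents, and payoffs are random variables on a nonatomic probability space $(\Omega,\mathcal F,\p)$. Until Section~\ref{sec:unbounded}, they belong to $L^\infty=L^\infty(\Omega,\mathcal F,\p)$. Agent~1 evaluates $X$ by the Choquet integral of $u_1(X)$ with respect to $T\circ\p$, that is,
\begin{equation}\label{eq:choquet}
U_1(X):=\int_0^\infty T\big(\p(u_1(X)>z)\big)\dd z
-\int_{-\infty}^0\Big[1-T\big(\p(u_1(X)>z)\big)\Big]\dd z .
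\end{equation}
Each agent $i\ge2$ evaluates $X$ by $U_i(X):=\E[u_i(X)]$.

\begin{assumption}\label{ass}
The weighting function $T:[0,1]\to[0,1]$ is continuous and nondecreasing, with $T(0)=0$ and $T(1)=1$. Every $u_i:\R\to\R$ is differentiable, increasing, and strictly concave.
\end{assumption}

This assumption is in force throughout. It makes every $u_i'$ continuous, strictly decreasing, and strictly positive.

\subsection{Allocations}
The agents share a constant endowment $\tw\in\R$, so that the feasible set is
\[
\cA(\tw):=\Big\{\mathbf X=(X_1,\dots,X_n)\in(L^\infty)^n:\ \sum_{i=1}^nX_i=\tw\Big\}.
\]
Equalities between random variables hold almost surely. We write $F_X(x):=\p(X\le x)$ and $F_X^{-1}(t):=\inf\{x:F_X(x)\ge t\}$, and ``uniform'' means uniformly distributed on $(0,1)$. Nonatomicity enters through the following standard fact \citep[Lemma~D.17]{FS2025}:
\begin{equation}\label{eq:uniform}
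\text{for every random variable $Z$, there is a uniform $\tU$ with } Z=F_Z^{-1}(\tU).
\end{equation}

\section{Betting and Efficiency}\label{sec:main}

\subsection{The Utilitarian Welfare Function}
Given weights $\lambda_2,\dots,\lambda_n>0$, the planner solves
\begin{equation}\label{eq:problem}
\sup_{\mathbf X\in\cA(\tw)}W(\mathbf X),
\qquad W(\mathbf X):=U_1(X_1)+\sum_{i=2}^n\lambda_i\,U_i(X_i).
\end{equation}
Since the weights are positive, every solution is Pareto optimal.

Let $I_i:=(u_i')^{-1}$ and $I_\lambda(s):=\sum_{i=2}^nI_i(s/\lambda_i)$. The domain of $I_\lambda$ is the open interval
\[
D_\lambda:=\bigcap_{i=2}^n\lambda_i\,u_i'(\R)\subset(0,\infty).
\]
The characterization is written in terms of the inverse of $I_\lambda$, so it presupposes that $D_\lambda\ne\emptyset$. We assume this from now on.\footnote{If $D_\lambda=\emptyset$, then \eqref{eq:problem} has no solution. Indeed, two of the intervals are then disjoint, say $\lambda_iu_i'(x)>\lambda_ju_j'(y)$ for all $x,y$, and a sure transfer from $j$ to $i$ always raises $W$.} The summands of $I_\lambda$ are continuous and strictly decreasing, and at each end of $D_\lambda$ at least one of them diverges. Hence $J_\lambda:=I_\lambda^{-1}$ is defined on all of $\R$, and it is positive, continuous, and strictly decreasing. Put
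\[
h_i(y):=I_i\big(\lambda_i^{-1}J_\lambda(y)\big)
\qquad\text{and}\qquad
u_\lambda(y):=\sum_{i=2}^n\lambda_i\,u_i(h_i(y)).
\]
The first lemma is the sharing rule of \citet{Borch1962} and \citet{Wilson1968}. It concerns real numbers only.

\begin{lemma}\label{lem:borch}
If $x_2+\dots+x_n=y$, then $\sum_{i=2}^n\lambda_iu_i(x_i)\le u_\lambda(y)$, with equality if and only if $x_i=h_i(y)$ for all $i\ge2$. Moreover, $u_\lambda'=J_\lambda$.
\end{lemma}

Applied in each state, it leaves the planner with the choice of one payoff, whose value is
\[
V(X):=U_1(X)+\E[u_\lambda(\tw-X)].
\]

\subsection{Layer Formulation of the Welfare Function}
For $x\in\R$ and $p\in[0,1]$, define
\[
\tT(p):=1-T(1-p),\qquad
m_\lambda(x):=\frac{u_\lambda'(\tw-x)}{u_1'(x)},\qquad
\phi(x,p):=\tT(p)-m_\lambda(x)\,p.
\]
The function $m_\lambda$ is continuous and strictly increasing. Minimizing $\phi(x,p)$ over $p$ amounts to maximizing \eqref{eq:bet} over $q=1-p$.

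\begin{lemma}\label{lem:layer}
If $|X|\le K$ for a constant $K$, then
\[
V(X)=V(K)-\int_{-K}^K\phi\big(x,F_X(x)\big)\,u_1'(x)\dd x .
\]
\end{lemma}

\subsection{Characterization of Optimal Allocations}
Let $\delta$ be the greatest convex function on $[0,1]$ that lies below $\tT$, and let $\delta'$ be its right derivative on $(0,1)$. For a uniform $\tU$, set
\[
G(s):=\p\big(\delta'(\tU)\le s\big),\qquad s\in\R.
\]
This function does not depend on the choice of $\tU$. It solves the problem posed by a single layer.

\begin{lemma}\label{lem:line}
For all but countably many $s\in\R$, the function $p\mapsto\tT(p)-sp$ has $G(s)$ as its unique minimizer on $[0,1]$.
\end{lemma}

The three lemmas yield Theorem~3.7 of \citet{BBG26}.

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{ass} holds and that $D_\lambda\neq\emptyset$. Then $\mathbf X\in\cA(\tw)$ solves \eqref{eq:problem} if and only if, for some uniform $\tU$,
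\begin{equation}\label{eq:form}
X_1=m_\lambda^{-1}\big(\delta'(\tU)\big)
\qquad\text{and}\qquad
X_i=I_i\big(\lambda_i^{-1}J_\lambda(\tw-X_1)\big),\quad i=2,\dots,n.
\end{equation}
\end{theorem}

The first equality means that $m_\lambda(X_1)=\delta'(\tU)$. If no bounded $X_1$ satisfies it, the theorem says that \eqref{eq:problem} has no solution. The words ``for some uniform $\tU$'' are implicit in the original statement, whose proof gives uniqueness in distribution. They are needed because replacing $\tU$ by $1-\tU$ leaves welfare unchanged.

\citet{BBG26} draw payoffs from an unspecified collection $\cX\subset L^\infty$. That case follows at once.

\begin{corollary}\label{cor:sub}
Under the hypotheses of Theorem~\ref{th:main}, let $\cX\subset L^\infty$ be arbitrary. Every allocation of the form \eqref{eq:form} in $\cA(\tw)\cap\cX^n$ maximizes $W$ over this set. If the set contains such an allocation, then all of its maximizers have the form \eqref{eq:form}.
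\end{corollary}

The original proof uses the condition in the last sentence when it treats $m_\lambda^{-1}(\delta'(\tU))$ and the associated shares as available payoffs. No weaker condition will do, since the characterization implies it whenever a maximizer exists. It is also not automatic. Take $n=2$, $\lambda_2=1$, $\tw=0$, $u_1=u_2$, and $T(p)=(3p-p^2)/2$, and let $\cX$ consist of the constants. Then $(0,0)$ is optimal, whereas $\delta'(\tU)=\tU+\frac12$ is not constant.

\section{Unbounded Bets}\label{sec:unbounded}

\subsection{Allocations with Finite Utilities}
Formula \eqref{eq:form} can produce unbounded payoffs. Say that a vector of real random variables with sum $\tw$ is an allocation with \emph{finite utilities} if both integrals in \eqref{eq:choquet} are finite at $X_1$, and $u_i(X_i)$ is integrable for each $i\ge2$. The layer comparison applies to these allocations as well.

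\begin{proposition}\label{prop:unbounded}
Under the hypotheses of Theorem~\ref{th:main}, suppose that \eqref{eq:form} defines an allocation with finite utilities. Then the maximizers of $W$ among allocations with finite utilities are exactly the allocations of the form \eqref{eq:form}.
\end{proposition}

\subsection{The Case of Exponential Utilities}
The leading examples of \citet{BBG26} combine exponential utilities with the weighting function $T(p)=\exp(-(-\ln p)^\alpha)$ of \citet{Prelec1998}. For $\alpha<1$, these examples have no optimum in $L^\infty$. Indeed, by Theorem~\ref{th:main} an optimum would make $\delta'$ bounded. Lemma~\ref{lem:line} would then make $p=1$ a minimizer of $\tT(p)-sp$ for some $s$, so that $T(q)\le sq$ for all $q$. But $T(q)/q\to\infty$ as $q\downarrow0$. The formula nevertheless describes the optima in the larger class.

\begin{corollary}\label{cor:cara}
Let the weighting function $T$ be continuous and strictly increasing, and let $u_i(x)=-e^{-\beta_ix}/\beta_i$ with $\beta_i>0$ for all $i$. Then the hypotheses of Proposition~\ref{prop:unbounded} hold for all positive weights $\lambda$.
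\end{corollary}

\section{Conclusion}\label{sec:conclusion}

With one RDU agent and a constant endowment, the planner's problem separates into binary bets, one for each level of that agent's wealth. Each bet is a maximization over one number in $[0,1]$, and the convex envelope appears because a solution marks a point where a line supports $\tT$. The optimal probabilities are monotone in the wealth level of their own accord. This is why the constraint that calls for a relaxation in the quantile formulation needs no attention here.

\appendix

\section{Proofs for Section \ref{sec:main}}\label{app:main}

\noindent\textbf{Proof of Lemma \ref{lem:borch}:}
By construction, $\sum_{i=2}^nh_i(y)=y$ and $\lambda_iu_i'(h_i(y))=J_\lambda(y)$. Bound each $\lambda_iu_i$ by its tangent at $h_i(y)$ and add. For all real $x_2,\dots,x_n$ and $y$, this gives
\[
\sum_{i=2}^n\lambda_iu_i(x_i)\le u_\lambda(y)+J_\lambda(y)\Big(\sum_{i=2}^nx_i-y\Big).
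\]
By strict concavity, equality holds exactly when $x_i=h_i(y)$ for all $i$. This proves the first claim. Taking $x_i=h_i(z)$, and then exchanging $y$ and $z$, we get
\[
J_\lambda(z)(z-y)\le u_\lambda(z)-u_\lambda(y)\le J_\lambda(y)(z-y).
\]
Since $J_\lambda$ is continuous, $u_\lambda'=J_\lambda$.\qed

\bigskip

\noindent\textbf{Proof of Lemma \ref{lem:layer}:}
Since $u_1(-K)\le u_1(X)\le u_1(K)$, definition \eqref{eq:choquet} and the substitution $z=u_1(x)$ give
\begin{align*}
U_1(X)&=u_1(K)-\int_{u_1(-K)}^{u_1(K)}\Big[1-T\big(\p(u_1(X)>z)\big)\Big]\dd z\\
&=u_1(K)-\int_{-K}^K\tT\big(F_X(x)\big)\,u_1'(x)\dd x.
\end{align*}
Taking expectations in $u_\lambda(\tw-X)=u_\lambda(\tw-K)+\int_{-K}^K\mathbf 1_{\{X\le x\}}\,u_\lambda'(\tw-x)\dd x$ gives
\[
\E[u_\lambda(\tw-X)]=u_\lambda(\tw-K)+\int_{-K}^KF_X(x)\,m_\lambda(x)\,u_1'(x)\dd x.
\]
The lemma is the sum of these two identities.\qed

\bigskip

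\noindent\textbf{Proof of Lemma \ref{lem:line}:}
A minimizer exists by continuity. Let $p$ be any minimizer. The line $\ell(t):=\tT(p)+s(t-p)$ lies below $\tT$, so $\ell\le\delta\le\tT$, with equality throughout at $p$. The convex function $\delta-\ell$ is thus minimal at $p$. Hence $\delta'\le s$ on $(0,p)$ and $\delta'\ge s$ on $(p,1)$, and so
\[
\p\big(\delta'(\tU)<s\big)\le p\le\p\big(\delta'(\tU)\le s\big).
\]
Both bounds equal $G(s)$, unless $s$ is one of the at most countably many atoms of $\delta'(\tU)$.\qed

\bigskip

\noindent\textbf{Proof of Theorem \ref{th:main}:}
By Lemma~\ref{lem:borch}, $W(\mathbf X)\le V(X_1)$, with equality if and only if $X_i=h_i(\tw-X_1)$ for all $i\ge2$. For any bounded $X_1$, these shares are bounded and sum to $\tw-X_1$. It therefore remains to show that $X\in L^\infty$ maximizes $V$ if and only if $m_\lambda(X)=\delta'(\tU)$ for some uniform $\tU$.

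Both directions follow from one comparison. Suppose that $|Y|,|Z|\le K$ and that $F_Y=G\circ m_\lambda$ on $(-K,K)$. By Lemma~\ref{lem:layer},
\[
V(Y)-V(Z)=\int_{-K}^K\Big[\phi\big(x,F_Z(x)\big)-\phi\big(x,F_Y(x)\big)\Big]u_1'(x)\dd x .
\]
Since $m_\lambda$ is injective, Lemma~\ref{lem:line} shows that $F_Y(x)$ is the unique minimizer of $\phi(x,\cdot)$ for all but countably many $x\in(-K,K)$. As $u_1'>0$ and distribution functions are right-continuous, we conclude that
\begin{equation}\label{eq:compare}
V(Y)\ge V(Z),\quad\text{with equality if and only if $Y$ and $Z$ have the same law.}
\end{equation}

\emph{Sufficiency.} If $m_\lambda(X)=\delta'(\tU)$, then $F_X=G\circ m_\lambda$, because $m_\lambda$ is strictly increasing. For any $Z\in L^\infty$, apply \eqref{eq:compare} with $Y=X$ and $K$ large.

\emph{Necessity.} Let $X$ maximize $V$. Fix $K>\|X\|_\infty$ and a uniform $\tU_0$, and define $Y$ by truncation:
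\[
m_\lambda(Y)=\max\big\{m_\lambda(-K),\,\min\{\delta'(\tU_0),\,m_\lambda(K)\}\big\}.
\]
Then $|Y|\le K$, and $F_Y=G\circ m_\lambda$ on $(-K,K)$. Since $V(X)\ge V(Y)$, \eqref{eq:compare} shows that $X$ and $Y$ have the same law. In particular $|Y|<K$ a.s., so the truncation is a.s.\ inactive, and $m_\lambda(X)$ has the law of $\delta'(\tU_0)$. Being nondecreasing, $\delta'$ agrees almost everywhere with the quantile function of this law. By \eqref{eq:uniform}, $m_\lambda(X)=\delta'(\tU)$ for some uniform $\tU$.\qed

\bigskip

\noindent\textbf{Proof of Corollary \ref{cor:sub}:}
By Theorem~\ref{th:main}, an allocation of the form \eqref{eq:form} in $\cA(\tw)\cap\cX^n$ maximizes $W$ over all of $\cA(\tw)$. Any other maximizer over the smaller set has the same welfare. It therefore solves \eqref{eq:problem} too, and has the form \eqref{eq:form}.\qed

\section{Proofs for Section \ref{sec:unbounded}}\label{app:unbounded}

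\noindent\textbf{Proof of Proposition \ref{prop:unbounded}:}
Let $\mathbf X$ have finite utilities. Repeat the proof of Lemma~\ref{lem:layer} with base point $0$ in place of $K$, using Tonelli's theorem on each half-line. This gives
\begin{align}
U_1(X_1)&=u_1(0)+\int_\R\Big[\mathbf 1_{\{x\ge0\}}-\tT\big(F_{X_1}(x)\big)\Big]u_1'(x)\dd x,\label{eq:B1}\\
\E[u_\lambda(\tw-X_1)]&=u_\lambda(\tw)+\int_\R\Big[F_{X_1}(x)-\mathbf 1_{\{x\ge0\}}\Big]m_\lambda(x)\,u_1'(x)\dd x.\label{eq:B2}
\end{align}
The integral in \eqref{eq:B1} converges absolutely. The one in \eqref{eq:B2} has a finite negative part, because $u_\lambda(\tw-X_1)$ dominates the integrable variable $\sum_{i\ge2}\lambda_iu_i(X_i)$.

Now let $\mathbf Y$ have the form \eqref{eq:form}. Its law does not depend on $\tU$, so it has finite utilities, and $V(Y_1)=W(\mathbf Y)$ is finite. Both integrals thus converge absolutely for $Y_1$, and we may subtract:
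\[
V(Y_1)-V(X_1)=\int_\R\Big[\phi\big(x,F_{X_1}(x)\big)-\phi\big(x,G(m_\lambda(x))\big)\Big]u_1'(x)\dd x .
\]
Lemmas~\ref{lem:borch} and~\ref{lem:line} now give $W(\mathbf X)\le V(X_1)\le V(Y_1)=W(\mathbf Y)$. Equality holds throughout exactly when $X_i=h_i(\tw-X_1)$ for all $i\ge2$ and $X_1$ has the law of $Y_1$. By \eqref{eq:uniform}, as before, this means that $\mathbf X$ has the form \eqref{eq:form}.\qed

\bigskip

\noindent\textbf{Proof of Corollary \ref{cor:cara}:}
Here $D_\lambda=(0,\infty)$ and $J_\lambda(y)=ce^{-\bar\beta y}$, where $c>0$ is a constant and $\bar\beta^{-1}:=\sum_{i\ge2}\beta_i^{-1}$. So $m_\lambda(x)$ is a positive multiple of $e^{(\beta_1+\bar\beta)x}$, and its range is $(0,\infty)$. For each $a\in(0,1)$, the convex function $t\mapsto\tT(a)(t-a)^+$ lies below $\tT$, and $\tT(a)>0$. Hence $\delta'(t)\ge\delta(t)/t>0$ on $(0,1)$, and \eqref{eq:form} defines a real-valued allocation $\mathbf X$.

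For $i\ge2$, the variable $|u_i(X_i)|=J_\lambda(\tw-X_1)/(\lambda_i\beta_i)$ is a multiple of $\delta'(\tU)^\theta$, with $\theta:=\bar\beta/(\beta_1+\bar\beta)\in(0,1)$. It is integrable because $\E[\delta'(\tU)]\le1$. For agent~1, it suffices to show that the integral in \eqref{eq:B1} converges absolutely. Lemma~\ref{lem:line} gives $\phi(x,F_{X_1}(x))\le\phi(x,0)=0$, and hence $\tT(F_{X_1}(x))\le m_\lambda(x)$, for almost every $x$. The integrand is therefore dominated by $u_1'(x)$ on $[0,\infty)$ and by $J_\lambda(\tw-x)$ on $(-\infty,0)$. Both bounds are integrable.\qed

\end{document}
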